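# A Shared Component Approach to the Hardness of Multiset Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study the problem of splitting a multiset of integers as a sum $S=A+B$, or equivalently of factoring a polynomial over the nonnegative integers. Whether this can be done in polynomial time has been open. We first show that a multiset of $N$ integers can have $\exp((\log N)^{2-o(1)})$ decompositions. We then show that reducibility in $\mathbb N[x]$ is NP-complete. Our main result is that the problem stays hard when $S$ is listed element by element in unary: under the Exponential Time Hypothesis, it requires time $\exp((\log N)^{2-o(1)})$. We place a smooth shared component in both summands, which lets $r$ independent signed factors move between them while $\log N$ is only $r^{1/2+o(1)}$. The elements just above the minimum then display these factors one at a time.

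## 1 Introduction

Given two multisets of numbers $A$ and $B$, their sum $A+B$ lists the $|A||B|$ values $a+b$ with multiplicity. The inverse problem is to recover the summands from this unlabeled list. It is the noiseless, one-dimensional form of learning a factorial mixture [1]. It also appears in DNA mapping [2], in the relabeling of dice [3], in independent component analysis over finite alphabets [4], and in the recognition of tensor products [5].

In terms of generating functions, the task is to factor a polynomial in $\mathbb N[x]$. Factoring in $\mathbb Z[x]$ takes polynomial time [6], but the irreducible factors must then be grouped so that no negative coefficient remains. Margara [7] records the complexity of both the multiset problem and the polynomial problem as unknown, and proposes a heuristic.

We make two contributions. First, we show that the number of decompositions is not polynomially bounded (Theorem 1). Second, we rule out polynomial-time algorithms for both problems under standard hypotheses. The polynomial problem is NP-complete (Theorem 2). The multiset problem, whose input can be exponentially longer, has a superpolynomial lower bound under the Exponential Time Hypothesis (Theorem 3).

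The construction parallels two observations of Sübakan, Traa, Smaragdis and Stein [1]. They show that a factorial model is unidentifiable because a translation can be passed from one dictionary to another. We pass signed convolution factors instead. They also learn a model with a shared component by locating an extreme column, whose neighbors in a sorted order reveal the components individually. We use a similar anchoring step to impose linear constraints on the factors that were passed.

### 1.1 Notation

We write $\mathbb N=\{0,1,2,\dots\}$, and logarithms are natural. The coefficient of $x^n$ in $P$ is $[x^n]P$, and $\|P\|_1$ is the sum of the absolute values of the coefficients. The $d$-th cyclotomic polynomial is $\Phi_d$, and $u_l=1+x+\dots+x^{l-1}$. We use the standard identities

$$u_l=\prod_{1<d\mid l}\Phi_d,\qquad \Phi_d=\prod_{m\mid d}(1-x^m)^{\mu(d/m)}\quad(d>1).\tag{1}$$

The exponents in the second product sum to zero.

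### 1.2 Definitions and Background

**Reducibility in $\mathbb N[x]$:** The input is the full coefficient list of $f\in\mathbb N[x]$, in binary. The question is whether $f=AB$ with $A,B\in\mathbb N[x]\setminus\{1\}$.

**Multiset Decomposition:** The input is a list $S$ of $N$ nonnegative integers. The question is whether $S=A+B$ with $|A|,|B|\ge2$. If $0$ occurs exactly once in $S$, this is the same as reducibility of $f=\sum_{v\in S}x^v$. Here $N=f(1)$.

**Exponential Time Hypothesis (ETH):** We use the hypothesis of [8] in the form that 3-SAT on $r$ variables has no deterministic $2^{o(r)}$-time algorithm.

**Background:** If multiplicities are discarded, the problem becomes Boolean polynomial factorization, which is NP-complete [9]. That setting lacks the unique factorization of $\mathbb Z[x]$, which restricts the possible summands here.

The closest hardness result is due to Bausch and Cubitt [10], who treat the decomposability of probability distributions, that is, factors with nonnegative real coefficients. They encode Subset Sum through the signs of coefficients, and Theorem 2 is an integer counterpart of their result. Their instances need exponentially precise probabilities, so they give no lower bound for explicitly listed multisets.

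For the number of decompositions, the best lower bound we know is that of Newberg and Naor [2]. They obtain $\Omega(N^t)$ decompositions for every $t<\zeta^{-1}(2)\approx1.73$, with summands that are sets.

Several of our tools are classical. Moving cyclotomic factors between summands is the method behind Sicherman dice [3]. Divisors of a product of small primes appear in Plaisted's reductions [11]. Lemma 1 is a saddle point estimate of the kind used for high convolution powers [12], and Lemma 3 uses the random sign argument of Salem and Zygmund [13].

## 2 Identifiability

We start from a product $G\cdot G$, in which both summands equal a shared component $G$, and replace it by $(GR)(G/R)$. The goal is to find many rational functions $R$ for which both factors lie in $\mathbb N[x]$.

**Definition 1.** A *carrier of rank $r$* consists of integers $b,T$, positive odd integers $m_1<\dots<m_{2r}\le T$, and polynomials $G,Z\in\mathbb Z[x]$ such that:

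* **(C1)** $100\log T\le b\le T$, and $\delta:=\log(m_{2r}/m_1)\le10^{-5}b^{-3}$.
* **(C2)** $G$ is a product of $b$ polynomials $u_l$, each with $l$ odd and $T/2\le l\le T$.
* **(C3)** $\deg Z\le\deg G$ and $\|Z\|_1\le T^{3b}$. Every irreducible factor of the monic polynomial $W:=\gcd(G,Z)$ is a $\Phi_d$ with $d>1$ dividing some $m_j$.

The polynomial $Z$ will serve in Section 3 to remove unwanted factorizations. Write $M=m_1$, $w=m_{2r}$ and $\Delta=\deg G$. The number $\Delta$ is even. By (C1) we have $T\ge b\ge100$, $w<2M$, and $w-M\le\delta T\le T/2-1$.

For $\varepsilon\in\{-1,0,1\}^r$ put

$$\psi_i=\frac{1-x^{m_{2i-1}}}{1-x^{m_{2i}}},\qquad R_\varepsilon=\prod_{i=1}^r\psi_i^{\varepsilon_i}.$$

Let $\rho_0=e^{-1/T^2}$. If $|x|\le\rho_0$, then $1/(2T^2)\le|1-x^{m_j}|\le2$, so

$$\big|\log|\psi_i(x)|\big|\le3\log T.\tag{2}$$

**Definition 2.** The vector $\varepsilon$ is *balanced* if $WR_\varepsilon$ and $W/R_\varepsilon$ are in $\mathbb Z[x]$, and $\big|\log|R_\varepsilon(x)|\big|\le b/2$ for all $|x|\le\rho_0$.

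If $\varepsilon$ is balanced, so is $-\varepsilon$.

**Lemma 1.** *If $\varepsilon$ is balanced, every coefficient of $GR_\varepsilon$, from degree $0$ to its top degree, is a positive integer.*

**Proof:** Write $R=R_\varepsilon$ and $G_n=[x^n]G$. Since $W\mid G$, we have $GR\in\mathbb Z[x]$. This polynomial is palindromic of degree $\Delta+s$, where $s=\sum_i\varepsilon_i(m_{2i-1}-m_{2i})$ and $|s|\le w-M$. It therefore suffices to fix $0\le n\le(\Delta+s)/2$ and show that $|[x^n](GR)-G_n|<G_n$.

*Choice of radius.* The sequence $G_0,\dots,G_\Delta$ is positive, symmetric and log-concave, since convolution preserves these properties. We claim that for some $t_0\ge0$,

$$G_ne^{-t_0n}\ge\tfrac12\max_jG_je^{-t_0j}.$$

If $n<\Delta/2$, take $e^{t_0}=G_{n+1}/G_n$. By log-concavity, the maximum is then attained at $n$.

If $n\ge\Delta/2$, take $t_0=0$ and write $G=u_lH$ for one of the factors in (C2). Then $n\le\Delta/2+(l-1)/2$. The maximum $G_{\Delta/2}$ is the sum of the $l$ central coefficients of the symmetric polynomial $H$. The window of $l$ coefficients that sums to $G_n$ contains the middle one and the upper half of these. This proves the claim.

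Put $t=t_0+1/(bT)$, $\rho=e^{-t}\le\rho_0$ and $\tau=\min(t,1)$. Since $n\le bT$, we get $G_n\rho^n\ge(2e)^{-1}\max_jG_j\rho^j$.

The distribution $G_j\rho^j/G(\rho)$ is that of a sum of $b$ truncated geometric variables, so its mean is at most $b\rho/(1-\rho)\le b/t$. By Markov's inequality, half of its mass lies on at most $2b/t+1\le3b/\tau$ integers. Hence

$$G_n\rho^n\ge\frac{\tau}{33b}\,G(\rho).\tag{3}$$

On the other hand, Cauchy's formula with $x=\rho e^{i\theta}$ gives

$$\big|[x^n](GR)-G_n\big|\,\rho^n\le\frac1{2\pi}\int_{-\pi}^{\pi}|G(x)|\,|R(x)-1|\,d\theta.\tag{4}$$

*Angles with $|\theta|\le12\pi bt$.* These have normalized measure at most $12b\tau$. Put $z=t-i\theta$, so that $x=e^{-z}$ and $|z|\le39bt$. For real $v>0$,

$$\left|\frac{d}{dv}\log(1-e^{-vz})\right|=\frac{|z|}{|e^{vz}-1|}\le\frac{|z|}{vt}\le\frac{39b}{v}.$$

Integrating over the disjoint intervals $[m_{2i-1},m_{2i}]$ gives $|\log R(x)|\le39b\delta$, so $|R(x)-1|\le78b\delta$. Also $|G(x)|\le G(\rho)$. By (3) and (C1), these angles contribute to (4) at most

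$$33\cdot12\cdot78\;b^3\delta\;G_n\rho^n\le0.31\,G_n\rho^n.$$

*The remaining angles.* We have $|1-x|\ge|\theta|/\pi$. For each factor $u_l$ of $G$, we also have $1-\rho^l\ge1-e^{-1/(2b)}\ge1/(3b)$. Thus

$$\frac{|u_l(x)|}{u_l(\rho)}=\frac{|1-x^l|}{1-\rho^l}\cdot\frac{1-\rho}{|1-x|}\le\frac{6\pi bt}{|\theta|}\le\frac12.$$

So $|G(x)|\le2^{-b}G(\rho)$, while $|R(x)-1|\le2e^{b/2}$ by balance. Using (3), $\tau\ge1/(bT)$ and (C1), these angles contribute at most

$$66\,b^2T\,e^{-0.19b}\,G_n\rho^n\le66\,T^{-16}\,G_n\rho^n.$$

The two contributions total less than $G_n\rho^n$. $\square$

We now give two carriers. The first has polynomial bit size. The second has a much smaller value of $G(1)$.

**Lemma 2.** *For all large $r$, one can construct in polynomial time a carrier of rank $r$ with $b,T=r^{O(1)}$ in which every $\varepsilon$ is balanced.*

**Proof:** Take $m_j=2r^8+2j-1$, $T=m_{2r}$, $b=2r^2$ and $G=Z=(\prod_ju_{m_j})^r$. Then $\delta\le2r^{-7}$ and $W=G$, so (C1)–(C3) hold for large $r$.

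Since $\psi_i=u_{m_{2i-1}}/u_{m_{2i}}$, both $WR_\varepsilon$ and $W/R_\varepsilon$ are integer polynomials. By (2), $\big|\log|R_\varepsilon|\big|\le3r\log T\le b/2$ on $|x|\le\rho_0$. $\square$

**Lemma 3.** *For all large $r$ there is a carrier of rank $r$ with $G=u_T^b$, where*

$$\lambda:=\log T=O(\log r\log\log r),\qquad b=\lceil42\,\lambda^{3/2}\sqrt r\,\rceil.$$

*It can be constructed in time $T^{O(1)}$. Let $q\in[5\lambda,6\lambda]$ be an even integer, and let $\sigma_1,\dots,\sigma_r$ be $q$-wise independent uniform signs. For every $a\in\{0,1\}^r$, the vector $(\sigma_ia_i)_i$ is balanced with probability at least $1/2$.*

**Proof:** Let $T$ be the product of the first $k=\lceil4\log_2r\rceil$ odd primes, so that $\lambda=O(k\log k)$. The number $T$ has at least $r^4$ divisors, and their logarithms lie in $[0,\lambda]$. Some interval of length $r^{-2}$ contains at least $r^4/(\lambda r^2+1)\ge2r$ of these logarithms. Choose $m_1,\dots,m_{2r}$ among the corresponding divisors. Since $b=r^{1/2+o(1)}$, conditions (C1) and (C2) hold.

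Let $\Psi$ be the product of the $\Phi_d$ over those $d\mid T$ that divide no $m_j$. It is nonconstant, because $d=T$ qualifies: no other divisor is within a factor $e^\delta$ of $T$. Put

$$Z=\Big(\frac{u_T\Psi'}{\Psi}\Big)^b=\Big(\sum_{\Psi(\zeta)=0}\frac{u_T}{x-\zeta}\Big)^b\in\mathbb Z[x].$$

There are fewer than $T$ summands. Each has degree $T-2$ and coefficients of modulus at most $T$. Hence $\deg Z\le\Delta$ and $\|Z\|_1\le T^{3b}$. As $\Psi$ is squarefree, $W=(u_T/\Psi)^b$. This proves (C3).

Now let $\varepsilon_i=\sigma_ia_i$, and consider the following random quantities:

* the values of $\log|R_\varepsilon|$ at $4T^4$ equally spaced points of the circle $|x|=\rho_0$;
* the exponent of $\Phi_d$ in $R_\varepsilon$, for each $d\mid T$.

There are at most $T^5/2$ of them. Each has the form $X=\sum_i\sigma_ic_i$ with $|c_i|\le3\lambda$, using (2) for the first kind. The $q$-th moment of $X$ is the same as for independent signs, so Khintchine's inequality gives $\mathbb EX^q\le(q\sum_ic_i^2)^{q/2}\le(54\lambda^3r)^{q/2}$. Since $e\sqrt{54}<20$,

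$$\Pr\big(|X|>20\lambda^{3/2}\sqrt r\big)\le e^{-q}\le T^{-5}.$$

With probability at least $1/2$, all these quantities are therefore at most $b/2-1$ in absolute value. Assume this event.

Every $\Phi_d$ occurring in $R_\varepsilon$ has exponent $b$ in $W$, so $WR_\varepsilon^{\pm1}\in\mathbb Z[x]$. On the circle $|x|=\rho_0$, the angular derivative of $\log|R_\varepsilon|$ is bounded by $\sum_jm_j/|1-x^{m_j}|\le4rT^3\le T^4$. Every angle is within $T^{-4}$ of a sampled one, so $\big|\log|R_\varepsilon|\big|\le b/2$ on the whole circle. The function is harmonic in the unit disc, so the bound also holds for $|x|\le\rho_0$. $\square$

For this carrier, $\log G(1)=b\lambda=O(\sqrt r\,\lambda^{5/2})$. We will use the following consequence twice:

$$\text{if}\quad T^{2b}\le N\le T^{O(b)},\quad\text{then}\quad\frac{(\log N)^2}{(\log\log N)^6}=O\Big(\frac{r\lambda^5}{(\log r)^6}\Big)=o(r).\tag{5}$$

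**Theorem 1.** *For infinitely many $N$ there is a multiset of $N$ integers with at least*

$$\exp\big((\log N)^2/(\log\log N)^6\big)$$

*decompositions $A+B$ with $\min A=\min B=0$. These decompositions can be chosen to have common values of $|A|$, $|B|$, $\max A$ and $\max B$.*

**Proof:** Use the carrier of Lemma 3, and take the multiset with generating function $G^2$. It lists the totals of $2b$ dice with faces $0,\dots,T-1$, and $N=T^{2b}$.

Apply Lemma 3 with fully independent signs and $a=(1,\dots,1)$. At least $2^{r-1}$ vectors $\varepsilon\in\{\pm1\}^r$ are balanced. By Lemma 1, each gives a decomposition $(GR_\varepsilon)(GR_{-\varepsilon})$. These are distinct, since $[x^{m_{2i}}]R_\varepsilon=\varepsilon_i$.

The size $|A|=T^bR_\varepsilon(1)$ is determined by the exponents of the $k$ primes in $R_\varepsilon(1)$, each of which lies in $[-r,r]$. The maximum $\Delta+s$ takes at most $2T$ values. These two numbers determine $|B|$ and $\max B$. So at least $2^{r-1}/(2T(2r+1)^k)\ge2^{r/2}$ decompositions share all four values. Equation (5) finishes the proof. $\square$

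## 3 Hardness

We now turn these choices into the variables of a 3-SAT formula. The reduction works for any carrier. It joins a number of polynomial blocks, and a block stays nonnegative under a transfer only if the transfer satisfies a prescribed inequality.

### 3.1 Reading an inequality near the anchor

We first make all the higher coefficients of a block harmless.

**Definition 3.** Let $0\le n_0\le T+1$, and let $Q\in\mathbb Z[x]$ be a multiple of $W$ with $\deg Q\le n_0+\Delta$. Put

$$\operatorname{pad}_{n_0}(Q)=Q+3^b\|Q\|_1\,x^{n_0}G.$$

**Lemma 4.** *If $\varepsilon$ is balanced, then $\operatorname{pad}_{n_0}(Q)R_\varepsilon$ is an integer polynomial whose coefficients in degrees at least $n_0$ are nonnegative.*

**Proof:** With $s$ as in Lemma 1, $QR_\varepsilon$ is an integer polynomial of degree at most $n_0+\Delta+s\le2T^2$. Cauchy's estimate on $|x|=\rho_0$ bounds its coefficients by $e^{2+b/2}\|Q\|_1\le3^b\|Q\|_1$. By Lemma 1, the coefficients of $x^{n_0}GR_\varepsilon$ in degrees $n_0,\dots,n_0+\Delta+s$ are at least $1$. $\square$

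The low coefficients behave differently. For $\nu\in\mathbb Z^{2r}$ let $R^\nu=\prod_j(1-x^{m_j})^{\nu_j}$. Then

$$R^\nu\equiv1-\sum_j\nu_jx^{m_j}\pmod{x^{2M}}.\tag{6}$$

Thus the first terms above the constant term show the exponents separately. Note that $R_\varepsilon=R^\nu$ with $\nu_{2i-1}=\varepsilon_i$ and $\nu_{2i}=-\varepsilon_i$.

**Definition 4.** A *constraint* $I$ is an inequality $\sum_{j=1}^{2r}\kappa_j\nu_j\le\kappa_0$ with integer coefficients, where $\kappa_1,\dots,\kappa_{2r}\ge0$, $\kappa:=\sum_{j\ge1}\kappa_j\le3$ and $|\kappa_0|\le3$. Put

$$g_I=\sum_{j=1}^{2r}\kappa_jx^{w-m_j}+\kappa\sum_{n=M}^{w-1}x^n+\kappa_0x^w.$$

Let $\bar g_I$ be the integer power series $g_I/G$, truncated after degree $w$. The *block* of $I$ is $Q_I=\operatorname{pad}_{w+1}(\bar g_IG)$.

By construction, $G\mid Q_I$, $\deg Q_I\le(b+1)T$, and $Q_I\equiv g_I\pmod{x^{w+1}}$. For each factor of $G$, the truncation of $1/u_l=(1-x)/(1-x^l)$ after degree $w$ has norm at most $6$. Hence $\|\bar g_I\|_1\le6^b\|g_I\|_1$ and $\|Q_I\|_1\le T^{O(b)}$.

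**Lemma 5.** *For every $\nu\in\mathbb Z^{2r}$,*

$$[x^w](Q_IR^\nu)=\kappa_0-\sum_{j\ge1}\kappa_j\nu_j.$$

*If $R^\nu=R_\varepsilon$ for a balanced $\varepsilon$, and $\nu$ satisfies $I$, then $Q_IR^\nu\in\mathbb N[x]$.*

**Proof:** By (6) and $w<2M$,

$$Q_IR^\nu\equiv g_I-\sum_{j,j'\ge1}\kappa_j\nu_{j'}\,x^{w-m_j+m_{j'}}\pmod{x^{w+1}}.$$

Every exponent in the double sum is at least $M$, and it equals $w$ exactly when $j=j'$. This gives the formula.

For the second statement, we check the coefficients in order.

* In degrees below $M$, each coefficient is $0$ or one of $\kappa_1,\dots,\kappa_{2r}$.
* In a degree from $M$ to $w-1$, each $j$ has at most one matching $j'$, and $|\nu_{j'}|\le1$. The coefficient is at least $\kappa-\kappa=0$.
* In degree $w$, nonnegativity is the constraint $I$.
* In higher degrees, Lemma 4 applies. $\square$

### 3.2 Encoding a formula

Let $\varphi$ be a 3-CNF formula in variables $a_1,\dots,a_r$, without repeated clauses, and let $\sigma\in\{\pm1\}^r$. Put $(i^+,i^-)=(2i-1,2i)$ if $\sigma_i=1$, and $(i^+,i^-)=(2i,2i-1)$ otherwise. The choice $\varepsilon_i=\sigma_ia_i$ then corresponds to $\nu_{i^+}=a_i$ and $\nu_{i^-}=-a_i$.

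For each variable we take the constraints

$$\nu_{i^+}+\nu_{i^-}\le0,\qquad\nu_{i^+}\le1,\qquad\nu_{i^-}\le0.\tag{7}$$

For each clause, with positive variables indexed by $C_+$ and negated variables indexed by $C_-$, we take

$$\sum_{i\in C_+}\nu_{i^-}+\sum_{i\in C_-}\nu_{i^+}\le|C_-|-1.\tag{8}$$

A satisfying assignment gives a solution of (7) and (8). Conversely, suppose an integer solution has $\sum_j\nu_j=0$. Then the first inequality in (7) is an equality for every $i$. It follows that $a_i=\nu_{i^+}$ lies in $\{0,1\}$, and (8) says that this assignment satisfies $\varphi$.

---

**Algorithm 1.** Construction of $f_{\varphi,\sigma}$

**Input:** A carrier of rank $r$, a formula $\varphi$, and signs $\sigma$.

**Output:** A polynomial $f_{\varphi,\sigma}\in\mathbb Z[x]$.

* Let $Q_0$ be the block of the constraint $\nu_{2r}\le1$. Thus $Q_0\equiv1\pmod{x^M}$.
* Let $Q_1=\operatorname{pad}_0(Z)$.
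* Let $Q_2,\dots,Q_c$ be the blocks of the constraints (7) and (8).
* With $J=3bT$ and a new variable $y$, set
$$P_1=yG+\sum_{i=0}^cx^{iJ}Q_i,\qquad P_2=yG+Q_0+x^JQ_1,\qquad F=P_1P_2.$$
* With $Y=2\deg_xF+1$, output $f_{\varphi,\sigma}(x)=F(x,x^Y)$.

---

Since $c=O(r^3)$ and $r,b\le T$, the algorithm runs in time $T^{O(1)}$. Its output $f$ satisfies

$$f(0)=1,\qquad\deg f\le T^{O(1)},\qquad\|f\|_1\le T^{O(b)}.\tag{9}$$

### 3.3 Determining the possible factorizations

**Lemma 6.** *Let $f=f_{\varphi,\sigma}$.*

1. *If $\varphi$ has a satisfying assignment $a$ for which $(\sigma_ia_i)_i$ is balanced, then $f$ lies in $\mathbb N[x]$ and is reducible there.*
2. *If $f$ lies in $\mathbb N[x]$ and is reducible there, then $\varphi$ is satisfiable.*

**Proof:** For the first part, put $\varepsilon=(\sigma_ia_i)_i$ and write $F=(P_1R_\varepsilon)(P_2R_{-\varepsilon})$. Both factors lie in $\mathbb N[x,y]$. Indeed, Lemma 1 covers the term $yG$, Lemma 4 covers $Q_1$, and Lemma 5 covers the other blocks. The constraint of $Q_0$ holds for both $\varepsilon$ and $-\varepsilon$. Both factors involve $y$, so they remain nonconstant after the substitution.

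For the second part, let $f=AB$ with $A,B\in\mathbb N[x]\setminus\{1\}$.

*Lifting to two variables.* Since $f(0)=1$, we have $A(0)=B(0)=1$. By nonnegativity, every exponent of $A$ or $B$ is an exponent of $f$. It thus has the form $i+jY$ with $0\le i\le\deg_xF$. Replace $x^{i+jY}$ by $x^iy^j$ to obtain $\hat A,\hat B\in\mathbb N[x,y]$. The substitution $y=x^Y$ is injective on polynomials of $x$-degree below $Y$, so $\hat A\hat B=F$.

We have $F(x,0)\equiv1\pmod{x^M}$. Nonnegativity again gives

$$\hat A(x,0)\equiv\hat B(x,0)\equiv1\pmod{x^M}.\tag{10}$$

*Factoring over the integers.* Each of $P_1,P_2$ has degree one in $y$, with leading coefficient $G$. Its other coefficient is congruent to $x^JZ$ modulo $G$. Its content over $\mathbb Z[x]$ is therefore $\gcd(G,x^JZ)=W$. So $P_1/W$ and $P_2/W$ are irreducible in $\mathbb Z[x,y]$, and

$$F=W^2\,(P_1/W)\,(P_2/W).$$

By unique factorization, after possibly exchanging $\hat A$ and $\hat B$, there is a monic divisor $E$ of $W^2$ such that one of the following holds:

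* (a) $\hat A=R$, where $R=E$;
* (b) $\hat A=P_1R$, where $R=E/W$.

No sign appears, because all the constant terms equal $1$. In both cases, (10) gives $R\equiv1\pmod{x^M}$.

*Identifying the transfer.* By (C3) and (1), $R$ is a product of integer powers of binomials $1-x^m$, where each $m$ divides some $m_j$ and the exponents sum to zero. The least $m$ with a nonzero exponent, if there is one, is the degree of the first nonconstant term of $R$. So it is at least $M$. Every proper divisor of an $m_j$ is less than $M$. Consequently

$$R=R^\nu\quad\text{for some }\nu\in\mathbb Z^{2r}\text{ with }\textstyle\sum_j\nu_j=0.$$

In case (a), $R$ is a polynomial. No $m_j$ divides another, so $\nu_j$ is the multiplicity of $\Phi_{m_j}$ in $R$, and $\nu_j\ge0$. Then $\nu=0$ and $A=1$, which was excluded.

So case (b) holds. Every block is a multiple of $W$, so each $Q_iR$ is a polynomial, of degree at most $(b+1)T+\Delta<J$. The blocks in $P_1R$ therefore do not overlap, and each $Q_iR$ has nonnegative coefficients. By the formula in Lemma 5, $\nu$ satisfies (7) and (8). Since $\sum_j\nu_j=0$, the formula $\varphi$ is satisfiable. $\square$

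### 3.4 Summary of the lower bounds

Below we assume that $r$ is large, adding unused variables if necessary.

**Theorem 2.** *Reducibility in $\mathbb N[x]$ is NP-complete, even for polynomials with constant term $1$.*

**Proof:** The factors of a nonzero $f$ have degree at most $\deg f$ and coefficients at most $f(1)$, so the problem is in NP.

For hardness, run Algorithm 1 with the carrier of Lemma 2 and $\sigma=(1,\dots,1)$. This takes polynomial time. If the output has a negative coefficient, replace it by the irreducible polynomial $1+x$. Every $\varepsilon$ is balanced for this carrier, so by Lemma 6 the result is reducible exactly when $\varphi$ is satisfiable. $\square$

**Theorem 3.** *Assuming ETH, no deterministic algorithm solves Multiset Decomposition on lists of $N$ integers in time*

$$\exp\!\Big(O\Big(\frac{(\log N)^2}{(\log\log N)^6}\Big)\Big).$$

*This holds even when all entries lie in $\{0,\dots,N\}$. In particular, the problem has no polynomial-time algorithm, even for unary input.*

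**Proof:** Suppose such an algorithm exists, and let $\varphi$ have $r$ variables. Use the carrier and the integer $q$ of Lemma 3.

We first list a $q$-wise independent family of sign vectors by the standard construction [14]. Fix $r$ points in a field of characteristic two with fewer than $2r$ elements. Evaluate each polynomial of degree below $q$ at these points, and keep one coordinate bit of each value. The family has at most $(2r)^q=2^{o(r)}$ members.

For each $\sigma$ in the family, compute $f=f_{\varphi,\sigma}$, and discard it if it has a negative coefficient. Otherwise, write out the multiset with generating function $f$ and run the assumed algorithm. Declare $\varphi$ satisfiable if some run accepts.

This procedure is correct. If a run accepts, Lemma 6 shows that $\varphi$ is satisfiable. If $a$ satisfies $\varphi$, then Lemma 3 shows that $(\sigma_ia_i)_i$ is balanced for at least half of the family. Those runs accept, again by Lemma 6.

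Each list has length $N=f(1)$. By (9), $N\le T^{O(b)}=2^{o(r)}$. The coefficient of $y^2$ in $F$ is $G^2$, and $F$ is nonnegative when $f$ is, so $N\ge T^{2b}\ge\deg f$. Thus the entries lie in $\{0,\dots,N\}$. By (5), each run takes time $2^{o(r)}$. The whole procedure therefore decides 3-SAT in time $2^{o(r)}$, contradicting ETH. $\square$

## 4 Applications

The lower bound for explicit lists transfers to problems in which a spectrum or a distribution is given in full.

**Corollary 1.** *Assuming ETH, none of the following can be decided in polynomial time. In each case both factors are required to have size at least two.*

1. *Whether an integer diagonal matrix is unitarily equivalent to a noninteracting Hamiltonian $H_1\otimes I+I\otimes H_2$.*
2. *Whether an integer matrix is similar over $\mathbb C$ to a Kronecker product $X_1\otimes X_2$ of square matrices.*
3. *Whether the outcomes of a rational probability vector can be arranged in a rectangular table so that the row and the column are independent.*

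**Proof:** Let $S$ be a list produced in Theorem 3. Use, respectively, the matrix $\operatorname{diag}(v)_{v\in S}$, the matrix $\operatorname{diag}(2^v)_{v\in S}$, and the probability vector proportional to $(2^v)_{v\in S}$. Each has bit size polynomial in $N$. A decomposition of $S$ gives a positive answer in each case.

Conversely, a positive answer to the first question writes $S$ as $\{\alpha_i+\beta_j\}$. A positive answer to either of the others writes $\{2^v\}$ as $\{\alpha_i\beta_j\}$. Label the pair corresponding to $v=0$ by $(1,1)$. After an opposite translation or scaling of the two factors, $\alpha_1$ and $\beta_1$ are both $0$ in the additive case and both $1$ in the multiplicative case. Every $\alpha_i$ and $\beta_j$ is then an element of $S$, or of $\{2^v\}$, respectively. This gives a decomposition of $S$ into multisets of integers. $\square$

## 5 Conclusions and Discussion

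We have shown that an unlabeled list of sums can have superpolynomially many pairs of summands. We have also shown that factoring in $\mathbb N[x]$ is NP-hard, and that under ETH even an explicitly listed multiset cannot be tested for decomposability in polynomial time. The results for lists rest on square root cancellation: $r$ randomly oriented transfers change the modulus of a generating function by a factor of only $\exp(r^{1/2+o(1)})$, and a shared component of comparable mass absorbs this change.

Two limits should be noted. The reduction in Theorem 3 has subexponential size, so it does not show NP-hardness of the list problem, and we prove no matching upper bound. Our summands also have repeated elements, which the smoothing in Lemma 1 requires. The results therefore do not cover the variant in [2], where both summands must be sets.

## References

[1] Y. C. Sübakan, J. Traa, P. Smaragdis and N. Stein. A dictionary learning approach for factorial Gaussian models. arXiv:1508.04486, 2015.

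[2] L. A. Newberg and D. Naor. A lower bound on the number of solutions to the probed partial digest problem. *Advances in Applied Mathematics* 14, 1993.

[3] J. A. Gallian and D. J. Rusin. Cyclotomic polynomials and nonstandard dice. *Discrete Mathematics* 27, 1979.

[4] A. Painsky, S. Rosset and M. Feder. Generalized independent component analysis over finite alphabets. *IEEE Transactions on Information Theory* 62, 2016.

[5] C. R. Leedham-Green and E. A. O'Brien. Recognising tensor products of matrix groups. *International Journal of Algebra and Computation* 7, 1997.

[6] A. K. Lenstra, H. W. Lenstra and L. Lovász. Factoring polynomials with rational coefficients. *Mathematische Annalen* 261, 1982.

[7] L. Margara. A heuristic technique for decomposing multisets of non-negative integers according to the Minkowski sum. arXiv:2208.00458, 2022.

[8] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *Journal of Computer and System Sciences* 62, 2001.

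[9] K. H. Kim and F. W. Roush. Factorization of polynomials in one variable over the tropical semiring. arXiv preprint, 2005.

[10] J. Bausch and T. Cubitt. The complexity of divisibility. *Linear Algebra and its Applications* 504, 2016.

[11] D. A. Plaisted. New NP-hard and NP-complete polynomial and integer divisibility problems. *Theoretical Computer Science* 31, 1984.

[12] A. M. Odlyzko and L. B. Richmond. On the unimodality of high convolutions of discrete distributions. *Annals of Probability* 13, 1985.

[13] R. Salem and A. Zygmund. Some properties of trigonometric series whose terms have random signs. *Acta Mathematica* 91, 1954.

[14] A. Joffe. On a set of almost deterministic $k$-independent random variables. *Annals of Probability* 2, 1974.
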